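\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{ds}{Darmois--Skitovich theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\SH}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Om}{\Omega_{\Z;\Y}}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\TIN}{TIN}

\title{A One-Edge Proof of the Graphical Criteria of the\\ Transformed Independent Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

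\begin{abstract}
Causal structure hidden behind measurement error can be probed by asking which linear combinations of some variables $\Y$ are independent of other variables $\Z$. The main theorem of Dai, Spirtes and Zhang answers this question for rank-faithful linear non-Gaussian acyclic models. The combinations form a subspace whose codimension is the size of a minimum vertex cut from the ancestors of $\Z$ to $\Y$. Their proofs pass through systems of disjoint paths, using the Lindstr\"om--Gessel--Viennot theorem and Menger's theorem. We prove the same statement, under the same assumptions, with neither tool. We read a cut directly off the mixing matrix. If this cut were too large, doubling the weight of one edge would raise a rank, which faithfulness forbids. The only imported result is the classical Darmois--Skitovich theorem, used to turn independence into linear equations. Identifiability of the ordered group decomposition follows in a few more lines.
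\end{abstract}

\section{Introduction}

Causal discovery relies on theorems that translate testable properties of a distribution into properties of a graph. When variables are recorded with error, conditional independence says little about the graph of interest, and other properties are needed. For linear non-Gaussian acyclic models (LiNGAM~\cite{lingam}), Zhang et al.~\cite{zhang} identify an \emph{ordered group decomposition} by over-complete independent component analysis. Xie et al.~\cite{gin} study latent variables by testing linear combinations of observations for independence. Dai, Spirtes and Zhang~\cite{tin} extend the latter idea to the Transformed Independent Noise ($\TIN$) condition and apply it to measurement error. Their method rests on the graphical criteria \cite[Theorem~2]{tin}, which equate $\TIN(\Z,\Y)$ with the size of a minimum vertex cut.

Once independence is expressed by linear equations, the task is to show that a submatrix of the mixing matrix has rank equal to this cut size. Two proofs appear in~\cite{tin}. The first expands minors over disjoint path systems~\cite{lindstrom,gv} and then applies Menger's theorem~\cite{menger}. The second invokes trek separation~\cite{trek}, which is built on the same two results. The recent treatment in~\cite{equiv} also goes through disjoint paths. The most economical route we know avoids the expansion of minors (see \cite[Section~V]{hgb}). It bounds the rank by the size of any cut, obtains disjoint paths from Menger's theorem, puts weight one on their edges and zero elsewhere, and passes back to generic weights. The hard inequality is then Menger's, which needs its own argument, such as the induction on the graph in~\cite{goering}. Weaver~\cite{weaver} proves a linear generalization of Menger's theorem for such generic ranks, working with a bordered matrix and rank-one updates over a field of rational functions.

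The ingredients we use have precedents. Attaching vectors to vertices so that ranks measure connectivity goes back to Mason~\cite{mason} and Lindstr\"om~\cite{lindstrom}. Our set $\F$ is a flat of the resulting matroid, a strict gammoid, and describing a flat by its boundary vertices is familiar in that theory~\cite{mason,albrecht}. Li, Yeung and Cai~\cite{lyc} derive a small cut from a low-dimensional span for generic network codes. There the required linear independence is part of the definition of a generic code, and such codes are constructed separately. Raising a rank by changing one entry is the basic move in Geelen's matrix completion algorithm~\cite{geelen}. Our observation is that one such move suffices, provided it is applied to the whole flat rather than to $\Y$.

This paper makes two contributions. \textbf{1)} We prove the graphical criteria at full strength (Theorem~\ref{thm:main}). The hard inequality takes one definition and one matrix identity, with no disjoint paths, determinant expansion, induction or limiting argument. The whole proof is in Appendices~\ref{app:char} and~\ref{app:main}. \textbf{2)} We deduce that the ordered group decomposition is identifiable under measurement error (Theorem~\ref{thm:groups}), with a small correction to the grouping rule of~\cite{tin}.

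\section{Motivation: Linear Spans and Vertex Cuts}

Give each variable $X_i$ the vector $b_i$ of its coefficients on the noises that reach $\Z$. The rank in question is the dimension of the span of the vectors of $\Y$. Can we see a bottleneck in the graph just by asking which other vectors lie in this span?

\begin{example}[Finding the bottleneck]
Take the graph of \cite[Figure~2(d)]{tin}, with edges $1\to4$, $2\to4$, $3\to4$, $3\to5$, $4\to5$. Let $\Z=\{1,2\}$ and $\Y=\{4,5\}$. For nonzero weights $\alpha,\beta,\gamma$,
\[
b_1=(1,0),\quad b_2=(0,1),\quad b_3=(0,0),\quad b_4=(\alpha,\beta),\quad b_5=\gamma(\alpha,\beta).
\]
The span of $b_4,b_5$ is a line, and the vertices whose vectors lie on it are $3,4,5$. A path from $\Z$ can enter this set only at $4$. So $\{4\}$ is a cut, and its size is the dimension of the span.
\end{example}

\begin{example}[Too many entrances reveal a coincidence]
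Take the four edges from $\Z=\{1,2\}$ to $\Y=\{3,4\}$, all of weight one. Then $b_3=b_4=(1,1)$. The span is again a line, but its vertex set $\{3,4\}$ has two entrances. Doubling the weight of $1\to4$ changes $b_4$ to $(2,1)$ and raises the rank. So the original weights were not rank faithful.
\end{example}

These are the only two possibilities in any acyclic graph: either the entrances form a cut of the right size, or doubling an edge into one of them raises a rank.

\section{The Transformed Independent Noise Condition}

\subsection{Notations}

Let $G$ be a directed acyclic graph on $[n]=\{1,\dots,n\}$, numbered so that $p<i$ for every edge $p\to i$. Paths are directed and may consist of one vertex. The set $\Anc(\Z)$ consists of all vertices with a path to $\Z$, so it contains $\Z$. The model is
\[
\mathbf{X}=\A\mathbf{X}+\mathbf{E}=\B\mathbf{E},\qquad \B=(\I-\A)^{-1}=\I+\A+\dots+\A^{n-1},
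\]
where $\A_{i,p}\neq0$ exactly when $p\to i$. The noises $E_1,\dots,E_n$ are independent, non-constant and non-Gaussian. No moments are assumed. The mixing matrix $\B$ is lower triangular with unit diagonal, and $\B_{i,k}=0$ unless $k\in\Anc(\{i\})$. We write $\mathcal{B}(G)$ for the set of mixing matrices obtained as the edge weights vary. A vertex set also stands for its vector of variables. Sets may overlap unless we say otherwise.

\subsection{The Independent Subspace as a Nullspace}

The following definition and assumption are those of~\cite{tin}.

\begin{definition}[$\Om$ and $\TIN$]
For $\Z,\Y\subseteq[n]$, let $\Om$ be the set of $\omega\in\mathbb{R}^{|\Y|}$ for which $\omega^\intercal\Y$ is independent of $\Z$. Put $\TIN(\Z,\Y)=|\Y|-\dim\Om$.
\end{definition}

\begin{assumption}[Rank faithfulness]\label{ass}
For all $\Z,\Y\subseteq[n]$ and all $\B'\in\mathcal{B}(G)$,
\[
\rank\B'_{\Y,\Anc(\Z)}\le\rank\B_{\Y,\Anc(\Z)}.
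\]
\end{assumption}

\begin{theorem}[Nullspace form of $\Om$; cf.\ {\cite[Theorem~1]{tin}}]\label{thm:char}
Under Assumption~\ref{ass}, $\Om=\{\omega:\omega^\intercal\B_{\Y,\Anc(\Z)}=0\}$. Hence $\Om$ is a subspace and $\TIN(\Z,\Y)=\rank\B_{\Y,\Anc(\Z)}$.
\end{theorem}

As in~\cite{tin}, this comes from the Darmois--Skitovich theorem. Appendix~\ref{app:char} gives the argument, including the check that Assumption~\ref{ass} keeps total effects from cancelling.

\subsection{Graphical Criteria by Doubling One Edge}

\begin{definition}[Vertex cut]
A \emph{vertex cut} from $\W$ to $\Y$ is a set of vertices that meets every path from $\W$ to $\Y$, possibly at an endpoint.
\end{definition}

\begin{theorem}[Graphical criteria; {\cite[Theorem~2]{tin}}]\label{thm:main}
Under Assumption~\ref{ass}, for all $\Z,\Y\subseteq[n]$,
\[
|\Y|-\dim\Om=\min\{|\mathbf{T}|:\mathbf{T}\text{ is a vertex cut from }\Anc(\Z)\text{ to }\Y\}.
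\]
\end{theorem}

The proof names a cut that attains the minimum. Let $b_i=\B_{i,\Anc(\Z)}$, and let $\F$ be the set of vertices whose vectors lie in the span of those of $\Y$. The cut consists of the \emph{entrances} of $\F$: its vertices that lie in $\Anc(\Z)$ or have a parent outside $\F$. Graphically, every path from $\Anc(\Z)$ to $\Y$ must use an entrance. Algebraically, the vectors of the entrances are linearly independent, since otherwise a doubled edge would bring a new direction into the span. See Appendix~\ref{app:main}.

\section{Application to Measurement Error Models}

In this section the variables generated by the LiNGAM on $G$ are latent and are written $\tilde X_i$. Assumption~\ref{ass} is in force for their mixing matrix. We observe $X_i=\tilde X_i+N_i$, where the errors $N_i$ are independent of each other and of the latent vector. Their distributions are arbitrary.

\begin{theorem}[Latent and observed $\TIN$ agree; {\cite[Theorem~3]{tin}}]\label{thm:obs}
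For disjoint $\Z,\Y\subseteq[n]$, the observed variables and the latent variables give the same value of $\TIN(\Z,\Y)$.
\end{theorem}

\begin{definition}[Ordered group decomposition; {\cite[Definition~7]{tin}}]\label{def:groups}
The first group of $G$ consists of its roots and of those leaves whose only parent is a root. Each later group is the first group of the graph left after deleting all earlier groups.
\end{definition}

\begin{theorem}[Identifiability of the groups]\label{thm:groups}
Let $\PP$ be the union of the first $k\ge0$ groups. For $i\notin\PP$, the observable quantity
\[
d_{\PP}(i)=\TIN(\{i\},[n]\setminus\{i\})-\TIN(\{i\},\PP)
\]
is the number of non-leaf vertices in $\Anc(\{i\})\setminus\PP$. The next group is $\{i\notin\PP:d_{\PP}(i)\le1\}$.
\end{theorem}

For $\PP=\emptyset$ the count is \cite[Lemma~1]{tin}. Both theorems are proved in Appendix~\ref{app:other}.

\begin{example}[Why the second term is needed]
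The rule in~\cite{tin} sorts variables by the first term of $d_{\PP}$ alone. With several roots, this can differ from Definition~\ref{def:groups}. Take roots $1,2,3$, a leaf $4$ with parents $1,2$, and a leaf $5$ with parents $1,2,3$. The groups are $\{1,2,3\}$ and $\{4,5\}$. The first terms are $1,1,1,2,3$, which separates $4$ from $5$. In contrast, $d_{\{1,2,3\}}(4)=d_{\{1,2,3\}}(5)=0$.
\end{example}

\section{Conclusion and Discussions}

Rank faithfulness says that no change of edge weights can raise a rank. Applying it to the change of a single weight is enough to prove the graphical criteria of $\TIN$. We note two limits of the argument. \textbf{1)} It uses acyclicity, as does the statement in~\cite{tin}; for ranks in cyclic graphs see~\cite{hgb,equiv}. \textbf{2)} It simplifies the passage from ranks to cuts, and leaves the classical passage from independence to linear equations as it was. Remark~\ref{rem:ds} explains why that input cannot be dropped.

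\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{ds}[{\cite[Chapter~3]{klr}}]
Let $\xi_1,\dots,\xi_m$ be independent real random variables. If $\sum_k\alpha_k\xi_k$ and $\sum_k\beta_k\xi_k$ are independent, then every $\xi_k$ with $\alpha_k\beta_k\ne0$ is Gaussian or constant.
\end{ds}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We first check that $\B_{z,k}\ne0$ whenever there is a path from $k$ to $z$. The submatrix of $\B$ with columns $\Anc(\{k\})$ and rows $(\Anc(\{k\})\setminus\{k\})\cup\{z\}$ is lower triangular, with diagonal $1,\dots,1,\B_{z,k}$. If all weights are one, the last entry counts the paths from $k$ to $z$, so the submatrix has full rank. By Assumption~\ref{ass} it has full rank for the true weights too.

Now write $\omega^\intercal\Y=\sum_k(\omega^\intercal\B_{\Y,k})E_k$. If the coefficients vanish on $\Anc(\Z)$, then $\omega^\intercal\Y$ and $\Z$ are functions of disjoint sets of noises, so they are independent. Conversely, suppose they are independent, and let $k$ have a path to some $z\in\Z$. Since $\B_{z,k}\neq0$, the Darmois--Skitovich theorem applied to $\omega^\intercal\Y$ and $X_z$ gives $\omega^\intercal\B_{\Y,k}=0$.
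\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\W=\Anc(\Z)$, $b_i=\B_{i,\W}$ and $L=\operatorname{span}\{b_y:y\in\Y\}$. By Theorem~\ref{thm:char}, we must show that the smallest cut from $\W$ to $\Y$ has $\dim L$ vertices.

\medskip\noindent\textbf{1) Every cut $\mathbf{T}$ has at least $\dim L$ vertices.}
From $\B=\I+\A\B$ we get $b_i=\sum_{p\to i}\A_{i,p}b_p$ for $i\notin\W$. Start from $b_y$ with $y\in\Y$, and keep expanding every term $b_i$ with $i\notin\mathbf{T}$ by this rule. The rule applies because each such $i$ begins a path to $y$ that avoids $\mathbf{T}$, so $i\notin\W$. Indices decrease, so the process stops. Hence $L\subseteq\operatorname{span}\{b_t:t\in\mathbf{T}\}$.

\medskip\noindent\textbf{2) Some cut has at most $\dim L$ vertices.}
Let
\[
\F=\{i:b_i\in L\},\qquad \SH=\{s\in\F: s\in\W\text{ or $s$ has a parent outside }\F\}.
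\]
A path from $\W$ to $\Y$ ends in $\F$, and its first vertex in $\F$ belongs to $\SH$. So $\SH$ is a cut. Its vectors lie in $L$, so it suffices to show that they are linearly independent.

Suppose not. Then for some $s\in\SH$ there is a relation
\begin{equation}\label{eq:rel}
b_s+\sum_{i\in\SH,\ i<s}c_ib_i=0.
\end{equation}
If $s\in\W$, coordinate $s$ of the left side is $1$, because $\B$ is unit lower triangular. So $s\notin\W$, and $s$ has a parent $p$ with $b_p\notin L$. Double the weight $a=\A_{s,p}\neq0$, and mark the resulting objects with primes. Then $\B'\in\mathcal{B}(G)$, and the identity $\B'-\B=\B'(\A'-\A)\B$ gives
\begin{equation}\label{eq:upd}
b'_i=b_i+a\,\B'_{i,s}\,b_p\qquad\text{for all }i.
\end{equation}
In particular $b'_i=b_i$ for $i<s$ and $b'_s=b_s+ab_p$, so \eqref{eq:rel} turns into
\[
b'_s+\sum_{i\in\SH,\ i<s}c_ib'_i=a\,b_p.
\]
Thus $\operatorname{span}\{b'_i:i\in\F\}$ contains $b_p$. By \eqref{eq:upd} it then contains every $b_i$ with $i\in\F$, and hence all of $L$. Since $b_p\notin L$,
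\[
\rank\B'_{\F,\W}>\dim L=\rank\B_{\F,\W}.
\]
This contradicts Assumption~\ref{ass} for the pair $(\Z,\F)$.
\end{proof}

\begin{remark}[The one imported result]\label{rem:ds}
The Darmois--Skitovich theorem says nothing about cuts, but Theorem~\ref{thm:main} for stars already implies the case of it that we used. Let $X_k=E_k$ for $k\le m$ and $X_{m+1}=\sum_{k\le m}\beta_kX_k+E_{m+1}$. Changing the nonzero weights only rescales rows and columns of $\B$, so Assumption~\ref{ass} holds. For $\Z=\{m+1\}$ and $\Y=[m]$, the theorem gives $\dim\Om=|\{k:\beta_k=0\}|$. So $\Om$ consists exactly of the vectors supported on these indices. If $\sum_{k\le m}\alpha_kE_k$ is independent of $\sum_{k\le m}\beta_kE_k$, then $\alpha\in\Om$, and therefore $\alpha_k\beta_k=0$ for all $k$.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:obs} and~\ref{thm:groups}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
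Repeat the second paragraph of the proof of Theorem~\ref{thm:char} for the observed variables, adding the $N_i$ to the list of independent noises. The coefficients of the $E_k$ are unchanged. No $N_i$ occurs in both $\omega^\intercal\Y$ and $\Z$, since the sets are disjoint. Both implications therefore hold as before, and $\Om$ is the same subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
By Theorems~\ref{thm:main} and~\ref{thm:obs}, both terms of $d_{\PP}(i)$ are sizes of minimum cuts in $G$ from $\W=\Anc(\{i\})$.

A cut to $[n]\setminus\{i\}$ must contain $\W\setminus\{i\}$, because of the one-vertex paths. If $i$ is a leaf, this set is a cut. Otherwise an edge out of $i$ avoids it, so one more vertex is needed, and $\W$ is a cut. In both cases the first term counts the non-leaves in $\W$.

By Definition~\ref{def:groups}, $\PP$ contains the parents of each of its vertices, so every path that ends in $\PP$ starts in $\PP$. Thus $\W\cap\PP$ is a cut to $\PP$, and every such cut contains it. Its vertices are proper ancestors of $i$, hence non-leaves. Subtracting gives the stated count.

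Finally, a path that starts outside $\PP$ stays outside. So $\W\setminus\PP$ is the ancestor set of $i$ in $G-\PP$, and deleting $\PP$ creates no new leaves. Hence $d_{\PP}(i)\le1$ exactly when, in $G-\PP$, either $i$ has no proper ancestor or $i$ is a leaf with just one. These are the roots of $G-\PP$ and the leaves whose only parent is such a root.
\end{proof}

\end{document}
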